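# The Price of Differential Privacy for Robust, Bounded-Rational Feedback Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy can make a feedback controller robust to estimation error, but composing per-step mechanisms gives a privacy budget that grows with the horizon. This paper proves a converse: deterministic controllers that tolerate worst-case errors can be made private, at a price set by information rather than time. We consider pure metric privacy against simultaneous perturbations of all measurements and allow a fixed failure probability. (i) A controller that extracts $B$ bits from its sensor, through comparisons that each tolerate an error $\sigma$, can be made private at level $(1+o(1))B/\sigma$ for any horizon. The constant $1$ is optimal. (ii) If only the $B$ bits that the controller emits are counted, the worst-case price is $\Theta(B^2/\sigma)$, whereas it is linear in static problems. (iii) For real-valued sensor channels, the entropy of the plant can replace $B$ in (i), up to a constant and a doubly logarithmic factor. For disturbance-free linear plants and Lipschitz dynamical systems, this yields a privacy counterpart of the data-rate theorem.

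## I. Introduction

A robot acts on estimates of its state, and these estimates can be wrong at every step. Pacelli and Majumdar [1] proposed *differential privacy* (DP) as a design principle for this situation. If the distribution of the control inputs barely changes when the estimates are perturbed, then performance barely changes either. Their controllers are exponential mechanisms, which are also *bounded-rational*: they use a limited amount of state information.

This proposal raises two questions. The first is how much is lost by insisting on privacy. A relay with a safety margin is robust, yet it is not private at any finite level. The second concerns long horizons. The privacy loss in [1] is a sum over time steps, so under a persistent error it grows even when the robot has almost nothing to decide. We address both questions by converting robust controllers into private ones and determining the price of the conversion.

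**Statement of Contributions.** Call a controller $\kappa$-private if perturbing every measurement by at most $\Delta$ changes the probability of each input sequence by a factor of at most $e^{\kappa\Delta}$. Our conversions start from a deterministic controller with a worst-case guarantee and preserve that guarantee with probability $1-\delta$.

The main result (Theorem 1) is an asymptotically exact relation between robustness, information and privacy. Suppose the controller reads its sensor through adaptive comparisons, tolerates an error $\sigma$ in each, and has at most $2^B$ possible sequences of answers. Then it can be run at privacy level

$$\kappa=\frac{\big(\sqrt B+\sqrt{\ln(1/\delta)}\big)^2}{\sigma}.$$

The horizon, the number of comparisons and the dimension do not appear. On some tasks, every controller needs $\kappa\ge(1-o(1))B/\sigma$.

Theorem 2 treats robust controllers with arbitrary memory that emit at most $2^B$ input sequences. Their worst-case price is $\Theta(B^2/\sigma)$, and the additional factor of $B$ is due to causality.

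Theorem 3 replaces the limit on the controller's information with a covering number of the plant's trajectories. As a consequence, the privacy needed per step to regulate a disturbance-free linear plant is governed by its unstable eigenvalues. The privacy needed to track a Lipschitz system on a compact set is governed by its topological entropy.

## II. Related Work

### A. Robustness and Differential Privacy

Dwork and Lei [2] connected privacy to robust statistics. Hopkins et al. [3] and Asi et al. [4] convert robust estimators into private ones by applying the exponential mechanism [5] to the inverse sensitivity [6]. For a static problem with $2^B$ outputs, this gives $\kappa=O((B+\ln(1/\delta))/\sigma)$. The construction needs all of the data before it produces any output, so a controller cannot use it. Bun et al. [7] separated online from offline query answering. Theorem 2 gives a tight separation for the reduction from robustness to privacy.

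### B. Private Threshold Tests

The sparse vector technique [8], [9] answers $T$ threshold tests, at most $c$ of them positive, at level $O(c\ln(T/\delta)/\sigma)$. On a decision tree with $2^B$ leaves it gives $O(B\ln(\text{depth}/\delta)/\sigma)$, and the depth can be $2^B-1$. The $K$-norm mechanism [10], in the $\ell_\infty$ form of Steinke and Ullman [11], avoids the logarithm by sharing a random noise radius, but it pays for every query. Shared hidden randomness is also used in [12].

Our mechanism combines the shared radius of [10], [11] with the asymmetric accounting of the sparse vector technique. The new ingredient is a tilt of the noise that charges each answer at most its code length. Theorem 3 also uses the elimination idea of the median mechanism [13] and a region-growing argument in the manner of Seymour [14].

### C. Privacy and Data Rates in Control

The performance cost of privacy has been studied for filters [15], distributed linear control [16] and linear-quadratic games [17]. Prediction has been used to save privacy budget on mobility traces [18]. Separately, data-rate theorems relate the communication needed for control and estimation to entropy [19]–[21], with recent versions for sensing [22]. To our knowledge, the corresponding two-sided bounds for the privacy level are new.

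## III. Notation

Time runs over $t=1,\dots,T$, and $y=y_{1:T}$ denotes a sequence. Measurements lie in pseudometric spaces with distance $\rho$, and $\rho_\infty(y,y'):=\max_t\rho(y_t,y_t')$. On $\mathbb R^n$ we use the maximum norm. Sets are in boldface and mechanisms are in script. As in [1], $\mathcal M(y)\{u\}$ is the probability that $\mathcal M$ returns $u$ on $y$. We fix $\delta\in(0,1/2]$ and write

$$\Lambda(B):=\big(\sqrt B+\sqrt{\ln(1/\delta)}\big)^2,\qquad B\ge1 .$$

## IV. Private Control from Robust Comparisons

### A. Problem Statement

A *scenario* is a pair $(\phi,\mathbf G)$. The causal map $\phi$ gives the true measurement $y_t=\phi_t(u_{1:t-1})$, and $\mathbf G$ is the set of acceptable input sequences. Thus $\phi$ encodes the dynamics, initial state and disturbances, while $\mathbf G$ encodes a cost bound or a safety constraint. A *task* is any family of scenarios.

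A *controller* chooses $U_t$ as a function of $y_{1:t}$ and an independent random seed. It *solves* the task if, in every scenario, its closed-loop input sequence lies in $\mathbf G$ with probability at least $1-\delta$.

**Definition (Robustness).** A deterministic controller $K$ is *$\sigma$-robust* for a task if, for every scenario and every measurement sequence $\hat y$,

$$u=K(\hat y)\ \text{ and }\ \rho_\infty(\hat y,\phi(u))\le\sigma\quad\Longrightarrow\quad u\in\mathbf G .$$

### B. Differential Privacy

**Definition (Privacy).** A controller $\mathcal M$ with a countable input set is *$\kappa$-private* if, for all $y,y',u$,

$$\mathcal M(y)\{u\}\le e^{\kappa\rho_\infty(y,y')}\,\mathcal M(y')\{u\}.$$

This is metric DP [23], as used in [1], with metric $\kappa\rho_\infty$ and no exceptional event. The controllers constructed below use finitely many inputs.

Let $\mathbb P^\phi$ be the closed-loop law of $U$ under $\phi$. For a fixed seed, induction on $t$ shows that the closed loop produces $u$ exactly when the controller returns $u$ on the fixed sequence $\phi(u)$. Hence $\mathbb P^\phi\{u\}=\mathcal M(\phi(u))\{u\}$. Summing over $u$ gives the following.

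**Proposition 1.** If $\mathcal M$ is $\kappa$-private and $\rho_\infty(\phi(u),\phi'(u))\le\Delta$ for all $u\in\mathbf S$, then $\mathbb P^{\phi}\{\mathbf S\}\le e^{\kappa\Delta}\,\mathbb P^{\phi'}\{\mathbf S\}$.

This is the direction studied in [1]. Errors of size $\Delta$ multiply the failure probability by at most $e^{\kappa\Delta}$. If the measurements always stay within $D$ of a fixed sequence, the inputs have relative entropy at most $\kappa D$ from an open-loop prior. Privacy therefore supplies both robustness and bounded rationality. We now go in the other direction.

### C. Bounded Rationality and the Tilted-Noise Mechanism

**Definition (Comparison Controller).** A *$B$-bit comparison controller* is a binary tree with at most $2^B$ leaves and the following structure.

- Each internal node $v$ has a time $t(v)$, nondecreasing along paths, and a function $q_v(y_{1:t(v)})$ that is $1$-Lipschitz in $\rho_\infty$.
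- The two edges leaving $v$ are the answers $s=\pm1$.
- The input $u_t$ is a function of the answers given at times up to $t$.

An answer is *$\sigma$-admissible* if $s\,q_v(y)>-\sigma$. The tree has *margin $\sigma$* for a task if the following holds in every scenario: whenever a leaf has input sequence $u$ and all of its answers are $\sigma$-admissible for $y=\phi(u)$, we have $u\in\mathbf G$.

The tree may be much deeper than $B$. Let $N_v$ be the number of leaves below $v$, and let $N_{v,s}$ be the number below its edge $s$. The function

$$c(w):=\frac{w}{e^w-1},\qquad c(0):=1,$$

is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. Define $w_v$ by $c(w_v)=\log_2(N_v/N_{v,+1})$, and set

$$r_0:=\frac{\sigma\sqrt B}{\sqrt{\Lambda(B)}},\qquad \lambda:=\frac{\ln(1/\delta)}{\sigma-r_0},\qquad \theta_v:=\frac{w_v}{2r_0}.$$

The *tilted-noise mechanism* runs the tree as follows.

1. Draw one hidden radius $R=r_0+E$, where $E$ is exponential with rate $\lambda$.
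2. At each visited node $v$, draw fresh noise $\xi_v\in(-R,R)$ with density proportional to $e^{\theta_v\xi}$.
3. Answer with the sign of $q_v(y)+\xi_v$.

The tilt favors the larger subtree. An answer that rules out few leaves then costs little privacy.

### D. Quantifying the Price of a Bit

**Theorem 1.**

(a) If a $B$-bit comparison controller has margin $\sigma$ for a task, then the tilted-noise mechanism solves the task and is $\Lambda(B)/\sigma$-private.

(b) For every integer $B\ge1$ and every $\sigma>0$, there is a task with such a comparison controller for which every $\kappa$-private solution has

$$\kappa\ge\frac{B-5B^{2/3}}{\sigma}.$$

*Proof.* See Appendix A.

**Remark 1.** The tree for $T$ threshold tests that halts after $c$ positive answers has at most $(eT/c)^c$ leaves. Theorem 1 therefore improves the sparse vector bound of Section II-B to $O\big((c\ln(eT/c)+\ln(1/\delta))/\sigma\big)$. When $c$ is proportional to $T$, the budget per step stays bounded.

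## V. Extension to General Robust Controllers

### A. Controllers That Emit Few Bits

A controller with memory may process its measurements in arbitrary ways. Its information usage can still be measured from the outside, by counting the input sequences it can produce.

**Theorem 2.**

(a) Suppose a task has a $\sigma$-robust deterministic controller $K$ with at most $2^B$ possible input sequences. Then it has a $2B\Lambda(B)/\sigma$-private solution. If $K$ chooses $u_t$ from $t$, $y_t$ and $u_{1:t-1}$ alone, the level improves to $2\Lambda(B)/\sigma$.

(b) For every integer $B\ge1$ and every $\sigma>0$, there is a task with horizon $B$, binary inputs and a $\sigma$-robust deterministic controller, for which every $\kappa$-private solution has

$$\kappa\ge\frac{B(B-7)}{100\,\sigma}.$$

*Proof.* See Appendix B.

In the task of part (b), a robot holds an inexact cost map and observes disturbances as they occur. If the disturbances were known in advance, the exponential mechanism over input sequences would achieve $\kappa=O(B/\sigma)$. The quadratic price comes from having to act before they are revealed.

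**Remark 2.** Privacy need not use up all of the robustness. Enlarge the task by including all causal measurement errors of size at most $\sigma/2$ in the scenarios. The original controller retains margin or robustness $\sigma/2$. Theorems 1 and 2 then give private controllers that tolerate these errors, at twice the stated level.

### B. Plants with Low Entropy

Many robust controllers, such as linear feedback laws, have infinitely many input sequences. For these we count trajectories of the plant.

An *$(N,\nu)$-model* of a task is a list of causal maps $\phi^1,\dots,\phi^N$ such that, for every scenario and every $u$, some $i$ satisfies $\rho_\infty(\phi(u),\phi^i(u))\le\nu$. For a deterministic plant, the list can consist of the responses from a sufficiently fine grid of initial states.

**Theorem 3.** Let the measurements lie in $\mathbb R^n$. For $N\ge2$, put

$$H:=\log_2N,\qquad k:=1+\big\lceil\log_2\log_2\big(2+\min\{N,\,nT/H\}\big)\big\rceil .$$

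If a task has an $(N,\sigma/(5k))$-model and a $\sigma$-robust deterministic controller, then it has a solution that is private at level

$$\kappa=\frac{5k\,\Lambda(7H)}{\sigma}.$$

*Proof.* See Appendix C.

This solution has the modular structure sought in [1]. It consists of a private state estimator followed by the original controller, unchanged. The estimator's comparisons are computed from the model and the past inputs. Its noise tilts depend on the resulting tree.

## VI. Examples

For a task defined at every horizon, let $\kappa_T^\star$ be the infimum of the privacy levels of its solutions. Its *privacy rate* is $\bar\kappa:=\limsup_T\kappa_T^\star/T$. Write

$$\Psi(h):=35\,h\,\big(2+\log_2\log_2(2+n/h)\big),\qquad\Psi(0):=0 .$$

### A. Emergency Stop

**Scenario.** A robot reads a proximity signal $y_t\in\mathbb R$ and either continues or stops permanently. It may stop only if $y_t>-\sigma$, and it may continue only if $y_t<\sigma$.

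**Results.** The natural tree has $T+1$ leaves, so $\kappa_T^\star\le(1+o(1))\log_2T/\sigma$.

Compare this with any controller that draws each input afresh given $y_t$ and the past inputs, a class that includes the architecture of [1]. Suppose the signal is $-\sigma$ before time $t$ and $\sigma$ at time $t$. Solving this scenario requires a stopping probability of at least $1/2$ on reading $\sigma$ at time $t$. The probability of never stopping is therefore at most $2^{-T}$ on the constant signal $\sigma$. On the constant signal $-\sigma$ it is at least $1/2$. Such a controller needs $\kappa\ge(T-1)\ln2/(2\sigma)$.

### B. Linear Regulation

**Scenario.** Let $x_{t+1}=Ax_t+\Gamma u_t$ and $y_t=x_t\in\mathbb R^n$. The initial state ranges over a compact set with nonempty interior. The task is to keep $\|x_t\|\le D$ for $t\le T$. Let $h:=\sum_i\log_2\max\{1,|\lambda_i(A)|\}$.

**Corollary 1.** If a $\sigma$-robust deterministic controller exists for every horizon, then

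$$\frac{h\ln2}{D}\le\bar\kappa\le\frac{\Psi(h)}{\sigma}.$$

*Proof.* See Appendix D.

For example, let $\Gamma=I$ and $\|A\|\le2$, with initial states of norm at most $D$. The feedback $u_t=-A\hat y_t$ is $D/2$-robust. The privacy rate is then $h/D$ up to a constant and the doubly logarithmic factor.

### C. Tracking a Nonlinear Target

**Scenario.** A target obeys $x_{t+1}=f(x_t)$, where $f$ is an $L$-Lipschitz self-map of a compact set $\mathbf X\subset\mathbb R^n$ and $x_1\in\mathbf X$ is arbitrary. The robot observes $y_t=x_t$ and must choose $u_t$ within $D$ of $x_{t+1}$. Let $h$ be the topological entropy of $f$ in bits.

**Corollary 2.** For every $D>0$, $\bar\kappa(D)\le L\Psi(h)/D$. Moreover,

$$\liminf_{D\to0}D\,\bar\kappa(D)\ge h\ln 2 .$$

In particular, the privacy rate vanishes at every precision if and only if $h=0$.

*Proof.* See Appendix D.

### D. Planar Quadrotor

**Scenario.** Consider the nonlinear planar quadrotor of [1] with bounded thrust, a bounded initial set, a fixed time step and no disturbances.

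**Results.** Under equal inputs, the angles of two trajectories separate at most linearly in time, and their positions at most cubically. A grid of initial states therefore gives a model with $H=O(\log T)$. For fixed $\sigma$ and $\delta$, Theorem 3 makes any $\sigma$-robust controller private at level $O(\log T\log\log T)$.

## VII. Conclusion

For deterministic controllers with worst-case guarantees, robustness and bounded information together imply differential privacy. In the worst case, a bit read at margin $\sigma$ costs asymptotically $1/\sigma$. The price becomes quadratic if only emitted bits are counted. When the controller's information is unrestricted, the entropy of the plant bounds the price.

**Future Work.** We do not know whether the factor $k$ in Theorem 3 is necessary. The constructions need subtree sizes, distances to decision regions or an explicit model list, and we make no claim of computational efficiency. The optimal rates under approximate or concentrated DP also remain to be determined.

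## Appendix A. Proof of Theorem 1

**Lemma 1.** For all real $w$, $2^{-c(w)}+2^{-c(-w)}\ge1$.

*Proof.* By symmetry take $w\ge0$. Since $c(-w)=c(w)+w$, the left side is $F(w)=2^{-c(w)}(1+2^{-w})$. It equals $1$ at $w=0$ and tends to $1$ as $w\to\infty$. Differentiation gives

$$(\log_2F)'(w)=\frac{we^w-e^w+1}{(e^w-1)^2}-\frac1{2^w+1}=\frac{e^w\,g(w)}{(e^w-1)^2(2^w+1)},$$

where

$$g(w):=(2/e)^w+(w+1)+(w-1)2^w-e^w .$$

A sum $\sum_ip_i(w)e^{a_iw}$, with distinct real $a_i$ and nonzero real polynomials $p_i$, has at most $\sum_i(\deg p_i+1)-1$ real zeros counted with multiplicity [24]. Thus $g$ has at most five.

Near zero, $g(w)=(\tfrac12\ln2-\tfrac13)w^3+O(w^4)$, and the coefficient is positive. So $g$ has a triple zero at $0$, is negative just to its left and is positive just to its right. Since $g\to+\infty$ as $w\to-\infty$, there is a negative zero. Since $g\to-\infty$ as $w\to+\infty$, there is a positive zero, and the count shows it is the only one. Therefore $F$ first increases from $1$ and then decreases to $1$. ∎

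*Proof of (a).* With probability $1-e^{-\lambda(\sigma-r_0)}=1-\delta$ we have $R\le\sigma$. On this event every answer satisfies $s\,q_v(y)\ge-|\xi_v|>-\sigma$, so the task is solved.

For privacy, fix $y,y'$ and let $\Delta=\rho_\infty(y,y')$. At a node $v$, write $\theta=\theta_v$ and $Z(r)=\int_{-r}^re^{\theta z}\,dz$. Given $R=r$, the substitution $z=s\xi$ shows that answer $s$ has probability

$$P_v(s\mid y,r)=\frac1{Z(r)}\int_{-r}^{r}1\{z>-s\,q_v(y)\}\,e^{s\theta z}\,dz .$$

Since $|q_v(y)-q_v(y')|\le\Delta$, the shift $z\mapsto z+\Delta$ maps this domain of integration into the one for $(y',r+\Delta)$. Hence

$$P_v(s\mid y,r)\le e^{-s\theta\Delta}\,\frac{Z(r+\Delta)}{Z(r)}\,P_v(s\mid y',r+\Delta).$$

The derivative $(\ln Z)'(r)=\theta\coth(\theta r)$, read as $1/r$ when $\theta=0$, decreases in $r$. For $r\ge r_0$, the logarithm of the prefactor is therefore at most

$$\Delta\big(\theta\coth(\theta r_0)-s\theta\big)=\frac{\Delta}{r_0}\,c(sw_v)\le\frac{\Delta}{r_0}\log_2\frac{N_v}{N_{v,s}} .$$

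The last step is the definition of $w_v$ when $s=+1$. When $s=-1$, Lemma 1 gives $2^{-c(-w_v)}\ge1-N_{v,+1}/N_v=N_{v,-1}/N_v$.

Multiply these bounds along the path to a leaf $\ell$. The logarithms telescope to at most $B$, so

$$P(\ell\mid y,r)\le e^{B\Delta/r_0}\,P(\ell\mid y',r+\Delta).$$

For $r\ge r_0$, the density of $R$ at $r$ is $e^{\lambda\Delta}$ times its density at $r+\Delta$. Integrating over $r$ gives

$$P(\ell\mid y)\le e^{(B/r_0+\lambda)\Delta}\,P(\ell\mid y').$$

Finally, $B/r_0+\lambda=\Lambda(B)/\sigma$, and the input sequence is a function of the leaf. ∎

*Proof of (b).* Let $T=B$ and $u_t\in\{\pm1\}$. A scenario is a fixed $y\in\mathbb R^B$, and $u$ is acceptable if $u_ty_t>-\sigma$ for all $t$. The complete tree with $q_v=y_{t(v)}$ has margin $\sigma$. Rescale so that $\sigma=1$. We may assume $B>125$, since otherwise the bound is trivial.

Let $\eta=B^{-1/3}$, and let $Y$ be uniform on $\mathbf C=[-1-\eta,1+\eta]^B$. The number of coordinates with $|Y_t|>1$ is binomial with mean $\mu=B\eta/(1+\eta)$. By Chebyshev's inequality, it is at least $m:=\mu-2\sqrt\mu$ with probability at least $3/4$. Let $\mathbf A_u$ be the set of $y\in\mathbf C$ that have at least $m$ such coordinates and for which $u$ is acceptable. Any solution $\mathcal M$ satisfies

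$$\sum_u\int_{\mathbf A_u}\mathcal M(y)\{u\}\,dy\ge\tfrac14\operatorname{vol}(\mathbf C).$$

Define a map on $\mathbf A_u$ in the coordinates $z_t=u_ty_t$. It translates $(-1,1]$ by $-\eta^2$ and stretches $[1,1+\eta]$ linearly onto $[1-\eta^2,1+\eta]$. This map is injective, takes values in $\mathbf C$, moves points by at most $\eta^2$ and has Jacobian at least $(1+\eta)^m$. Privacy and a change of variables give

$$\int_{\mathbf C}\mathcal M(y)\{u\}\,dy\ge e^{-\kappa\eta^2}(1+\eta)^m\int_{\mathbf A_u}\mathcal M(y)\{u\}\,dy .$$

Summing over $u$ yields $\kappa\eta^2\ge m\ln(1+\eta)-\ln4$. Since $m/\eta\ge B-3B^{2/3}$ and $\ln(1+\eta)\ge\eta(1-\eta/2)$,

$$\kappa\ge(B-3B^{2/3})(1-\eta/2)-B^{2/3}\ln4\ge B-5B^{2/3}.\qquad∎$$

## Appendix B. Proof of Theorem 2

*Proof of (a).* Arrange the input sequences of $K$ in a prefix tree. For a prefix $a$ of length $t$, define the inverse sensitivity

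$$d_a(y):=\inf\{\rho_\infty(y_{1:t},\hat y_{1:t}) : K(\hat y)_{1:t}=a\},$$

with value $0$ for the empty prefix. It is $1$-Lipschitz and depends only on $y_{1:t}$. Any $\hat y_{1:t}$ can be extended by $\hat y_{t+1}=y_{t+1}$, and $a$ has finitely many children. Thus

$$\min_{b\text{ child of }a}d_b(y)\le d_a(y).\tag{1}$$

At each prefix, call one child with the most leaves *heavy* and the others *light*. A light move at least halves the number of leaves, so a path contains at most $B$ of them.

Put $m=\sigma/(2B)$ and build a comparison controller as follows. At a prefix reached after $j$ light moves, test the light children $b$ in turn, using

$$q=(2j+1)m-d_b(y).$$

Move to the first child that receives the answer $+1$. If there is none, move to the heavy child. This tree has one leaf for each input sequence of $K$.

Suppose all answers are $m$-admissible. We claim that $d_a\le2jm$ and $d_a<\sigma$ at every prefix visited. Both hold at the root.

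- An answer $+1$ gives $d_b<2(j+1)m\le\sigma$, so a light move preserves the claim.
- An answer $-1$ gives $d_b>2jm\ge d_a$. If every light child receives this answer, (1) shows that the heavy child has inverse sensitivity at most $d_a$.

At the leaf $u$ we obtain $d_u(\phi(u))<\sigma$, so $u\in\mathbf G$ by robustness. The tree therefore has margin $m$, and Theorem 1(a) applies.

Now suppose $u_t=K_t(y_t,u_{1:t-1})$. For a child $b=(a,u_t)$, let $d_b(y)$ instead be the distance from $y_t$ to $\{\hat y_t:K_t(\hat y_t,a)=u_t\}$. Use the same tree with $q=\sigma/2-d_b(y)$. Some child always has $d_b=0$, so $\sigma/2$-admissible answers select a child with $d_b<\sigma$. Each step thus has a witness $\hat y_t$ within $\sigma$ of $y_t$, and these witnesses together satisfy $K(\hat y)=u$. The margin is $\sigma/2$. ∎

*Proof of (b).* Let $M$ be a large integer and $\gamma=20\sigma/B$. At time $t$, the robot observes a disturbance $j_t\in\{1,\dots,M\}$ and then chooses $u_t\in\{\pm1\}$. A *site* is a history $(j_{1:t},u_{1:t-1})$. A *map* $z$ assigns a value in $\{+1,-1,0\}$ to each site. The cost of a route $(j,u)$ is

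$$C_z(j,u):=\gamma\cdot\#\{t: z(j_{1:t},u_{1:t-1})=u_t\}.$$

The distance between two maps is $\max_{j,u}|C_z(j,u)-C_{z'}(j,u)|$. Distinct disturbance values are at distance $2\sigma$. The measurements are $y_1=(z,j_1)$, with the maximum of the two distances, and $y_t=j_t$ afterward. A scenario is a pair $(z,j)$, and $u$ is acceptable if $C_z(j,u)\le\sigma$.

Consider the controller that always avoids the value written on its measured map. Under errors of size at most $\sigma$, it reads $j$ exactly and has cost zero on a map within $\sigma$ of the true one. It is therefore $\sigma$-robust.

Let $\mathcal M$ be a $\kappa$-private solution. Draw the entries of a map $Z$ and a disturbance sequence $J$ independently and uniformly. For $a\in\{+1,-1,0\}^B$, let $Z^{J,u,a}$ be $Z$ with the sites on the route $(J,u)$ overwritten by $a$. Define

$$p(u,a):=\mathbb E\big[\mathcal M(Z^{J,u,a},J)\{u\}\big].$$

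Then $3^{-B}p(u,a)$ is the probability that the run on $(Z,J)$ outputs $u$ and meets the values $a$.

*Causality.* Let $f(Z)$ be the largest fraction, over all histories and all three values, of next disturbances that lead to a site with that value. Given $Z$, the seed and the past, $J_t$ is uniform. Hence, for every $a$,

$$\sum_up(u,a)\le\mathbb E\big[(3f(Z))^B\big].$$

There are at most $B(2M)^B$ histories. Hoeffding's inequality and a union bound show that $f(Z)\to1/3$ in probability as $M\to\infty$. Since $f\le1$, we can fix $M$ so that

$$\sum_up(u,a)\le2\qquad\text{for all }a.\tag{2}$$

*Privacy.* Given $u$ and $a$, obtain $a'$ by replacing every entry $a_t=-u_t$ with $0$. The cost of any route changes only when it plays $-u_t$ at one of the altered sites. This happens at most once, because its inputs then differ from $u$ and it meets no further site of $(J,u)$. The two maps are thus within distance $\gamma$, and

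$$p(u,a)\le e^{\kappa\gamma}p(u,a').\tag{3}$$

*Counting.* The run succeeds only if $a'$ has $i\le B/20$ nonzero entries. There are $\binom Bi2^i$ vectors with $i$ nonzero entries. For a given $u$, each arises from at most $2^{B-i}$ vectors $a$. By (2) and (3),

$$\frac12\le2e^{\kappa\gamma}\Big(\frac23\Big)^B\sum_{i\le B/20}\binom Bi\le2e^{\kappa\gamma-B/5}.$$

The last step uses $\ln(3/2)>0.405$ and the entropy bound $\sum_{i\le B/20}\binom Bi\le e^{0.199B}$. Thus $\kappa\gamma\ge B/5-\ln4\ge(B-7)/5$. ∎

## Appendix C. Proof of Theorem 3

Let $K$ be the robust controller. Put $\nu=\sigma/(5k)$ and $\tau=(2/3)^{2^k}$. The definition of $k$ gives $k\ge2$, $\tau\le1/5$ and $\tau\le1/\min\{N,nT/H\}$. By Theorem 1(a), it suffices to build a $7H$-bit comparison controller with margin $\nu$.

*Construction.* Maintain a set of surviving models, initially all $N$. At time $t$ the past inputs are known, so each survivor predicts $y_t$. Process the $n$ coordinates in turn. For the current coordinate, write $x$ for the measurement and $p_i$ for the predictions.

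A *round* fixes a median $b$ of the survivors' predictions. It performs an upper test and then its mirror image, a lower test. If, after either test, at most $3/4$ of the round's initial survivors remain, a new round starts for the same coordinate. Otherwise $b$ becomes that coordinate of $\hat y_t$. When all coordinates are done, $\hat y_t$ is passed to $K$.

For the upper test, let $f_j$ be the fraction of current survivors with $p_i>b+4j\nu$. In both tests $f_0\le2/3$, because $b$ is a median and more than $3/4$ of the round's survivors remain. If $f_k=0$, skip the test. Otherwise choose $j\in\{0,\dots,k-1\}$ with

$$f_j^2\le f_{j+1}+\tau.\tag{4}$$

Such a $j$ exists. If (4) fails for all $j<k-1$, then $f_{k-1}\le(2/3)^{2^{k-1}}$, so it holds for $j=k-1$.

Make the comparison $q=x-b-(4j+2)\nu$.

- On $+1$, keep the survivors with $p_i>b+4j\nu$. At most $2/3$ remain, so a new round starts.
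- On $-1$, keep the survivors with $p_i\le b+4(j+1)\nu$.

Each answer removes at least one survivor and keeps at least one.

*Margin.* Consider a scenario and a leaf $u$ whose answers are $\nu$-admissible. Let $i^\star$ be a model within $\nu$ of $\phi(u)$. An answer $+1$ gives $x>b+(4j+1)\nu$, and an answer $-1$ gives $x<b+(4j+3)\nu$. In either case $i^\star$ survives. The same holds for lower tests.

When a coordinate is completed, all survivors are within $4k\nu$ of $b$. Hence $|x-b|\le(4k+1)\nu\le\sigma$, and robustness gives $u\in\mathbf G$.

*Size.* A path has $nT$ completed rounds and at most $\log_{4/3}N\le2.5H$ restarts. Each comparison also removes a model. The depth of the tree is therefore at most $d:=\min\{N,\,2nT+5H\}$, and the bounds on $\tau$ give $\tau d\le3H$.

A node with $m$ survivors has children with $f_jm$ and $(1-f_{j+1})m$ survivors. By (4),

$$(f_jm)^2+\big((1-f_{j+1})m\big)^2\le(1+\tau)m^2 .$$

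Induction on the depth shows that the tree has at most $N^2(1+\tau)^d$ leaves. The base-two logarithm of this number is at most $2H+3H/\ln2\le7H$. ∎

## Appendix D. Proofs of the Privacy-Rate Corollaries

We use the following facts about entropy [25]. Call a set of initial states *$(T,\nu)$-spanning* if every trajectory stays within $\nu$ of one of its trajectories for $T$ steps. In both settings, for any $h'>h$ and $\nu>0$, such a set of size at most $2^{h'T}$ exists for all large $T$. In the linear setting this refers to $x\mapsto Ax$ on a compact set of initial states. For $f$, let $S_T(\nu)$ be the largest number of length-$T$ trajectories at pairwise distance greater than $\nu$. Then $\limsup_TT^{-1}\log_2S_T(\nu)\to h$ as $\nu\to0$.

*Upper bounds.* A spanning set gives a model. For the linear plant, this holds because the difference between two trajectories does not depend on their common input. For tracking, the target does not depend on the input at all. Extending $f$ coordinatewise to an $L$-Lipschitz map on $\mathbb R^n$ makes $u_t=f(\hat y_t)$ a $D/L$-robust controller.

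Fix $h'>h$ and pad the model list to size $N=\lceil2^{h'T}\rceil$. Then $k\le2+\log_2\log_2(2+n/h')$ for every $T$, so the required model exists for all large $T$. Theorem 3 gives $\bar\kappa\le\Psi(h')/\sigma$. Let $h'$ decrease to $h$.

*Lower bound in Corollary 1.* Let $\mathcal M$ be a $\kappa$-private solution, and let $\mathbb Q$ be its law on the zero measurement sequence. Write $\mathbf G^x$ for the acceptable set from initial state $x$. On $\mathbf G^x$, all measurements have norm at most $D$. Proposition 1 gives $\mathbb Q\{\mathbf G^x\}\ge e^{-\kappa D}/2$. Integrating over the initial set $\mathbf X_0$,

$$\tfrac12e^{-\kappa D}\operatorname{vol}(\mathbf X_0)\le\sup_u\operatorname{vol}\{x\in\mathbf X_0:u\in\mathbf G^x\}.$$

The restriction of $A$ to its unstable spectral subspace has determinant of modulus $2^h$. For fixed $u$, the constraint $\|x_T\|\le D$ confines the unstable component of $x$ to a set of volume $O(2^{-h(T-1)})$. The complementary component is bounded because $\mathbf X_0$ is compact. Thus $\kappa D\ge hT\ln2-O(1)$.

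*Lower bound in Corollary 2.* Take $S_T(2D)$ trajectories at pairwise distance greater than $2D$. Cover $\mathbf X$ by $C_D$ balls of radius $D$. At least $S_T(2D)/C_D$ of these trajectories start in one ball, with center $x^\circ$. Any two of them separate by more than $2D$ at some time $t\ge2$, so their acceptable sets are disjoint.

Define the causal map $\phi^\circ_1=x^\circ$ and $\phi^\circ_t=u_{t-1}$, which feeds the controller its own predictions. On each acceptable set, $\phi^\circ(u)$ is within $D$ of the true trajectory. By Proposition 1, each of these disjoint sets has $\mathbb P^{\phi^\circ}$-probability at least $e^{-\kappa D}/2$. Hence

$$\kappa D\ge\ln S_T(2D)-\ln(2C_D).$$

Divide by $T$, take the upper limit, and let $D\to0$. ∎
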